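# Optimal Pretraining Rates for Contrastive–Adversarial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Contrastive-Adversarial Representation Learning (JCAR) learns a feature map from $n$ unlabeled source and target samples and then fits a predictor to $m$ source labels. Its known pretraining rate couples the complexities of the feature extractor and the domain discriminator. We determine the optimal exponent, uniformly over ideal representation classes inside a Hölder ball. Let $\beta_f,\beta_h$ be the smoothness of the extractor and discriminator, $p,d$ the input and latent dimensions, and $\kappa\le1$ the exponent in the JCAR calibration condition. If $\beta_h>\kappa$, the optimal exponent is $\min\{1/2,\beta_f/p\}$, and a finite discriminator class independent of $n$ attains it. If $\beta_h\le\kappa$, it is $\min\{1/2,\beta_h\beta_f/p,\beta_h/d\}$. Our bounds control target risk with an additive term for the misalignment of the ideal representation. No learner satisfies a bound of this form with a larger exponent, even with unlimited source labels.

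## 1 Introduction

Unsupervised domain adaptation (UDA) seeks a target-domain predictor when only the source domain is labeled. Jiao et al. (2026a) proposed JCAR, which trains a representation with a contrastive loss and an adversarial domain loss, freezes it, and fits a predictor on source labels. Under Hölder smoothness and a calibration condition, their main theorem bounds the excess risk, up to logarithms, by

$$
n^{-\theta_{\rm J}}+m^{-\beta_g/(2\beta_g+d)},\qquad
\frac1{\theta_{\rm J}}=2+\frac{2(p+1)}{\beta_f}+\frac{2(d+1)}{\beta_h}, \tag{1}
$$

where $\beta_g$ is the smoothness of the predictor. In (1), the costs of the extractor and discriminator add in the exponent. We ask how much of this cost is necessary.

The paper makes three contributions.

- **A faster pretraining rate.** If the discriminator's smoothness exceeds the calibration exponent, we replace $1/\theta_{\rm J}$ by $\max\{2,p/\beta_f\}$. Otherwise we replace it by $\max\{2,p/(\beta_h\beta_f),d/\beta_h\}$.
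- **Matching lower bounds.** Both exponents are optimal among all learners, for every choice of smoothness and dimensions, in the worst case over ideal classes. For $\beta_f\le1\le\beta_h,\beta_g$ and $\kappa=1$, the exponent is also optimal when the ideal class is the entire Hölder ball.
- **Weaker hypotheses.** The target guarantee requires only approximate alignment, and only of the ideal representation. We also allow any calibration exponent. A standard localization argument improves the label term in (1).

### 1.1 Organization

Sections 2 and 3 describe the model and estimators. Section 4 states the upper and lower bounds, and Section 5 concludes. The appendices contain related work and the proofs.

## 2 Preliminaries

### 2.1 Notations

Inputs lie in $[0,1]^p$, features in $[0,1]^d$ with $d<p$, and labels in $\{\pm1\}$. The source and target laws $P_S,P_T$ share the conditional law of $Y$ given $X$. Their input mixture is $P_C=\alpha P_S+(1-\alpha)P_T$, with known sampling proportion $\alpha\in(0,1)$.

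The Euclidean norm is $\|\cdot\|$, the first basis vector is $\mathbf e$, and $[q]_t=\sup_{u\ne u'}|q(u)-q(u')|/\|u-u'\|^t$. Put $\bar\beta=\lceil\beta\rceil-1$. A function belongs to the Hölder ball of smoothness $\beta$ and radius $B$ if its derivatives of orders $0,\dots,\bar\beta$ are bounded by $B$, and those of order $\bar\beta$ have $[\cdot]_{\beta-\bar\beta}\le B$. For vector-valued functions this applies coordinatewise. Write $\rho_h=\min\{\beta_h,1\}$ and $\rho_g=\min\{\beta_g,1\}$.

Constants, including those in $\lesssim$, depend only on dimensions, smoothness, radii, $\alpha$ and the calibration parameters. The notation $\widetilde O$ also hides logarithms.

**Definition 2.1 (Losses).** Let $\varphi(t)=\log(1+e^t)$ and $\ell(a,y)=\varphi(-ya)$. For a domain tag $Z\in\{\pm1\}$, the contrastive loss, logistic domain utility and linear domain utility are

$$
\ell_{cl}=\varphi\big(f(X)^\top(f(X^-)-f(X^+))\big),\qquad
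\ell_d=-\varphi(-Z\,h(f(X))),\qquad
\ell_{lin}=(\mathbf 1\{Z=1\}-\alpha)\,h(f(X)).
$$

Their expectations are $\mathcal R_{cl}(f)$, $\mathcal R_d(f,h)$ and $\mathcal R_{lin}(f,h)$. Hats denote empirical averages.

## 3 Problem Formulation

### 3.1 Representation learning

We observe $n$ independent copies of $(X,Z,X^+,X^-)$. With probability $\alpha$, $Z=1$ and $X\sim P_S$. Otherwise $Z=-1$ and $X\sim P_T$. The positive view $X^+$ is drawn from an arbitrary augmentation kernel given $X$, and $X^-\sim P_C$ is independent. For network classes $\mathcal F,\mathcal H$, define

$$
\hat f\in\arg\min_{f\in\mathcal F}\Big\{\hat{\mathcal R}_{cl}(f)+\max_{h\in\mathcal H}\hat{\mathcal R}_\bullet(f,h)\Big\}. \tag{2}
$$

The *logistic estimator* uses $\bullet=d$, which is the JCAR objective. The *linear estimator* uses $\bullet=lin$.

### 3.2 Downstream tasks

Given $m$ labeled source samples independent of the pretraining data, let

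$$
\hat g\in\arg\min_{g\in\mathcal G}\frac1m\sum_{j=1}^m\ell(g(\hat f(X_j)),Y_j).
$$

The final predictor is $\hat g\circ\hat f$.

## 4 Error Analysis

Both estimators are compared with the population minimizer of the original JCAR objective. For ideal classes $\mathcal M_f,\mathcal M_h,\mathcal M_g$, set

$$
\Phi(f)=\mathcal R_{cl}(f)+\sup_{h\in\mathcal M_h}\mathcal R_d(f,h),\qquad f^*\in\arg\min_{\mathcal M_f}\Phi .
$$

The excess risk of a predictor $\phi$ in domain $D\in\{S,T\}$ is

$$
\mathcal E_D(\phi)=\mathbb E_D\,\ell(\phi(X),Y)-\min_{g\in\mathcal M_g}\mathbb E_D\,\ell(g(f^*(X)),Y).
$$

Let $g^*$ attain the source minimum. The model is *well specified* if $P_S(Y=1\mid f^*(X))=\varphi'(g^*(f^*(X)))$. We assume this only where stated.

**Assumption 4.1 (Smoothness).** $\mathcal M_h$ and $\mathcal M_g$ are Hölder balls on $[0,1]^d$ with parameters $(\beta_h,B_h)$ and $(\beta_g,B_g)$. The class $\mathcal M_f$ is a nonempty closed set of $[0,1]^d$-valued functions in the Hölder ball with parameters $(\beta_f,B_f)$.

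**Assumption 4.2 (Calibration).** For some $\kappa>0$ and $C_{\rm cal}$, independent of the sample sizes and network classes, the selected estimator almost surely satisfies

$$
\delta(\hat f):=\mathbb E_{P_C}\|\hat f(X)-f^*(X)\|^\kappa\le C_{\rm cal}\{\Phi(\hat f)-\Phi(f^*)+n^{-1/2}\}.
$$

**Remark.** Assumption 4.1 covers the entire ball and any subset imposed by a coordinate convention. Jiao et al. (2026a) assume calibration without the slack $n^{-1/2}$ and with $\kappa=\beta_g-\bar\beta_g$. Their assumptions therefore imply ours, with $\kappa\le\rho_g$.

Put $r=\min\{\kappa,\rho_g\}$ and define the *misalignment*

$$
\Delta=\inf\mathbb E\big[\|U-U'\|^r+\mathbf 1\{Y\ne Y'\}\big].
$$

The infimum runs over couplings of the source and target laws of $(f^*(X),Y)$. Jiao et al. (2026a, Lemma 1) pass from source to target risk by assuming that the joint laws of features and labels agree. At $f^*$, that hypothesis says $\Delta=0$.

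The following lemma relates the two domain utilities. Let $\psi(t)=\varphi(t)-\alpha t$ and

$$
\mathcal D(f)=\sup_{h\in\mathcal M_h}\mathcal R_d(f,h)+\min_{|t|\le B_h}\psi(t),
$$

so that $\Phi$ and $\mathcal R_{cl}+\mathcal D$ differ by a constant.

**Lemma 1.** *For every $f$, we have $0\le\mathcal D(f)\le\sup_{h\in\mathcal M_h}\mathcal R_{lin}(f,h)$. If $\kappa\le\rho_g$, then every function $q$ with $[q]_\kappa<\infty$ satisfies*

$$
|\mathcal R_{lin}(f,q)|\le[q]_\kappa\,(\delta(f)+\Delta). \tag{3}
$$

### 4.1 Non-asymptotic error bounds

Call two classes *$t$-close* if every member of either is within $t$ in supremum norm of a member of the other. We use the following finite classes of ReLU networks, whose existence is shown in Appendix F.

- **(a)** $\mathcal F$ is $[0,1]^d$-valued and $n^{-1/\min\{\kappa,\rho_h\}}$-close to $\mathcal M_f$.
- **(b)** For the logistic estimator, $\mathcal H$ is $n^{-1}$-close to $\mathcal M_h$. For the linear estimator, $\mathcal H$ is independent of $n$, and each $h\in\mathcal M_h$ has some $h'\in\mathcal H$ with $[h-h']_\kappa\le1/(2C_{\rm cal})$.
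- **(c)** $\mathcal G$ is $m^{-1}$-close to $\mathcal M_g$. In the well-specified case it is instead $m^{-1}$-close to a minimal $m^{-\beta_g/(2\beta_g+d)}$-net $\mathcal N\subset\mathcal M_g$.

Define

$$
\theta_0=\min\Big\{\frac12,\frac{\rho_h\beta_f}{p},\frac{\beta_h}{d}\Big\},\qquad
\theta_1=\min\Big\{\frac12,\frac{\beta_f}{p}\Big\}.
$$

Let $\varepsilon_m=m^{-2\beta_g/(2\beta_g+d)}$ if $d<2\beta_g$ or the model is well specified, and let $\varepsilon_m=m^{-\beta_g/d}$ otherwise.

**Theorem 2.** *Suppose Assumptions 4.1–4.2 hold, and choose the networks by (a)–(c).*

1. *For every $\kappa>0$, the logistic estimator satisfies*
$$
\mathbb E\,\mathcal E_S(\hat g\circ\hat f)\le\widetilde O\big(n^{-\theta_0r/\kappa}+\varepsilon_m\big).
$$
*The same bound holds for $\mathcal E_T$ after adding $O(\Delta)$.*

2. *If $\kappa\le\rho_g$ and $\kappa<\beta_h$, the linear estimator satisfies, for $D\in\{S,T\}$,*
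$$
\mathbb E\,\mathcal E_D(\hat g\circ\hat f)\le\widetilde O\big(n^{-\theta_1}+\varepsilon_m\big)+O(\Delta).
$$

*In particular, when $\kappa\le\rho_g$, one of the estimators has source and target excess risks at most*

$$
\widetilde O(n^{-\theta}+\varepsilon_m)+O(\Delta),\qquad
\theta=\begin{cases}\min\{1/2,\ \beta_f/p\},&\beta_h>\kappa,\\ \min\{1/2,\ \beta_h\beta_f/p,\ \beta_h/d\},&\beta_h\le\kappa.\end{cases} \tag{4}
$$

**Remark (Comparison with (1)).** For $\beta_h\ge1$, we have $\theta\ge\theta_0>\theta_{\rm J}$, and $\theta>2\theta_{\rm J}$ unless $\theta=1/2$. The label exponent always exceeds that in (1). For example, with common smoothness $2$, $p=100$ and $d=8$, the rate improves from $n^{-1/112}+m^{-1/6}$ to $n^{-1/50}+m^{-1/4}$.

With common smoothness $\beta\ge1$ and $p\ge2\beta$, the pretraining term is absorbed once $n\ge m^{2p/(2\beta+d)}$. Bound (1) needs $n\ge m^{2(\beta+p+d+2)/(2\beta+d)}$ to reach its slower label rate. In this regime, part 1 improves on (1) even under quadratic calibration, $\kappa=2$.

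**Remark (Why a fixed discriminator suffices).** When $\beta_h>\kappa$, the fine-scale part of a discriminator has small $\kappa$-Hölder seminorm. By (3), ignoring it costs a small multiple of $\delta(\hat f)+\Delta$. Calibration absorbs the first term, so the discriminator's approximation error need not vanish as $n$ grows.

### 4.2 Lower bounds

Take $\alpha=1/2$. An *instance* consists of the two domain laws and the augmentation kernel. It is *calibrated* if

$$
\delta(f)\le C_{\rm cal}\{\Phi(f)-\Phi(f^*)\}\qquad\text{for every }f\in\mathcal M_f.
$$

By (a), Assumption 4.2 then holds for every $\hat f\in\mathcal F$, with a larger constant. A *learner* knows the ideal classes and maps both samples to an arbitrary predictor $\hat\phi$. It need not use two stages or neural networks.

**Theorem 3.** *There are constants $c,C_{\rm cal}>0$ with the following property. For each item below, all sufficiently large $n$ and every $m$, there is a finite class $\mathcal M_f$ satisfying Assumption 4.1 such that every learner has the stated risk on some calibrated instance. In items 1–4, assume $\kappa\le\rho_g$; those instances are well specified.*

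1. *$\Delta=0$ and $\mathbb E\,\mathcal E_T(\hat\phi)\ge cn^{-\theta_1}$.*
2. *If $\beta_h\le\kappa$: $\Delta=0$ and $\mathbb E\,\mathcal E_T(\hat\phi)\ge c\max\{n^{-\beta_h\beta_f/p},n^{-2\beta_h/d}\}$.*
3. *If $\beta_h\le\kappa$ and $\beta_h<d$, for any fixed $\iota,C_0>0$: $\mathbb E\,\mathcal E_T(\hat\phi)\ge C_0\Delta+n^{-\beta_h/d-\iota}$.*
4. *$\Delta=0$ and $\mathbb E\,\mathcal E_T(\hat\phi)\ge cm^{-2\beta_g/(2\beta_g+d)}$.*
5. *If $\kappa>\rho_g$: $\Delta=0$ and $\mathbb E\,\mathcal E_T(\hat\phi)\ge n^{-\theta_1\rho_g/\kappa}(\log n)^{-O(1)}$.*

Items 1–3 show that $\theta$ in (4) cannot be increased for any parameter values, however large $m$ is. Items 1 and 4 identify the full minimax rate, up to logarithms, in the aligned well-specified model with $\theta=\theta_1$. This includes every common smoothness $\beta\ge1$. Item 5 shows that the pretraining exponent in Theorem 2(1) is also sharp for larger $\kappa$ whenever $\theta_0=\theta_1$.

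The ideal classes in Theorem 3 depend on $n$. The next result uses the entire ball.

**Theorem 4.** *Let $\beta_f\le1\le B_f$ and $\kappa=1$. Let $\mathcal M_f$ contain all $[0,1]^d$-valued functions in the Hölder ball. There is a constant $C_{\rm cal}$ such that the following holds. For every $\iota>0$, all sufficiently large $n$, every $m\le n^{1-\beta_f/p}$ and $D\in\{S,T\}$, every learner has*

$$
\mathbb E\,\mathcal E_D(\hat\phi)\ge n^{-\beta_f/p-\iota}
$$

*on some calibrated instance with $\Delta=0$.*

This matches the pretraining exponent in (4) for $\beta_h,\beta_g\ge1$.

**Discussion.** The optimal exponent can jump at $\beta_h=\kappa$, even under exact alignment. Take $\kappa=1\le\beta_g$, $d=100$ and $\beta_f>p/2$. Every $\beta_h>1$ permits the pretraining rate $n^{-1/2}$. At $\beta_h=1$, Theorem 3(2) rules out any rate faster than $n^{-1/50}$.

The exponent $\theta_{\rm J}$ can exceed $\theta$ only if $\beta_h\le\kappa$ and $\beta_h<1/2$. The proof of (1) treats ideal discriminators as Lipschitz, which fails in this range. Where $\theta_{\rm J}>\theta$, Theorem 3(2) shows that (1) cannot hold for all ideal classes.

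## 5 Conclusion

Under the calibration condition of JCAR, the optimal pretraining exponent is a minimum of separate exponents. The discriminator affects it only when $\beta_h\le\kappa$.

Our optimality claims have three limits. We have not proved optimality for the entire Hölder ball outside the range of Theorem 4. When $\theta=\beta_h/d$ is the strict minimum, the matching lower bound uses a small positive $\Delta$, and a gap remains under exact alignment. We claim no optimality for the label term in misspecified models with $d>2\beta_g$. As in Jiao et al. (2026a), optimization error is not studied.

# Appendix

## A Related Work

The model, the logistic objective and the calibration condition come from Jiao et al. (2026a), the closest earlier work. Domain alignment goes back to Ben-David et al. (2010) and Ganin et al. (2016). K. Shen et al. (2022) explain contrastive adaptation through augmentation graphs. More recently, Li et al. (2026) study contrastive approximation, Nakada and Cai (2026) obtain minimax transfer rates for ranking, and Jiao et al. (2026b) bound target risk for importance weighting with a supervised representation. These works concern other objectives. We know of no earlier lower bound for JCAR.

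Linear critics appear in Arjovsky et al. (2017) and, for UDA, in J. Shen et al. (2018). Bai et al. (2019) show that small discriminators can suffice for restricted generator families. In our argument, calibration plays the role of that restriction. The quantity $\Delta$ is a joint transport cost of the kind used by Courty et al. (2017).

Theorem 2(1) uses standard chaining and localization. Liang (2021) gives related adversarial bounds, and Rakhlin et al. (2017) obtain the label rates for square loss. Theorem 3(4) is classical. The other lower bounds adapt random hashing (Impagliazzo et al., 1989), moment matching (Lepski et al., 1999) and signed mixtures of product laws (Janson et al., 2016). Theorem 3(3) is related to the hardness of Wasserstein estimation (Niles-Weed and Rigollet, 2022) and tolerant testing (Canonne et al., 2022).

## B Proof of Lemma 1

Since $\varphi(-t)=\varphi(t)-t$,

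$$
\mathcal R_d(f,h)=\mathcal R_{lin}(f,h)-\mathbb E_{P_C}\psi(h\circ f),\qquad
\mathcal R_{lin}(f,h)=\alpha(1-\alpha)(\mathbb E_S-\mathbb E_T)\,h\circ f. \tag{5}
$$

Constant discriminators give $\mathcal D(f)\ge0$. Bounding $\psi$ below by its minimum on $[-B_h,B_h]$ gives the upper bound.

For (3), we have $|\mathcal R_{lin}(f,q)-\mathcal R_{lin}(f^*,q)|\le[q]_\kappa\delta(f)$. The second identity in (5) and the definition of $\Delta$ give $|\mathcal R_{lin}(f^*,q)|\le[q]_\kappa\Delta$. ∎

## C Proof of Theorem 2

**Representation error of the logistic estimator.** On $\mathcal M_f\times\mathcal M_h$, changing $(f,h)$ to $(f',h')$ changes $\ell_{cl}+\ell_d$ by at most $C\|f-f'\|_\infty^{\rho_h}+\|h-h'\|_\infty$. By Lemma 8, the loss class has entropy $O(t^{-p/(\rho_h\beta_f)}+t^{-d/\beta_h})$. Its uniform deviation $V$ between empirical and population risks therefore satisfies $\mathbb EV=\widetilde O(n^{-\theta_0})$.

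By (a) and (b), passing between the network and ideal classes, in either direction, changes the losses by $O(1/n)$. Minimality in (2) gives $\Phi(\hat f)-\Phi(f^*)\le2V+C/n$. Calibration yields

$$
\mathbb E\,\delta(\hat f)=\widetilde O(n^{-\theta_0}). \tag{6}
$$

**Representation error of the linear estimator.** Now $\mathcal H$ is a fixed finite set of Lipschitz functions. The losses $\ell_{cl}+\ell_{lin}$ on $\mathcal M_f\times\mathcal H$ have entropy $O(t^{-p/\beta_f})$, so their uniform deviation satisfies $\mathbb EV=\widetilde O(n^{-\theta_1})$. Minimality in (2), followed by (3) at $f^*$, gives

$$
\mathcal R_{cl}(\hat f)+\max_{\mathcal H}\mathcal R_{lin}(\hat f,h)\le\mathcal R_{cl}(f^*)+C\Delta+2V+C/n.
$$

Apply (3) to the differences $h-h'$ in (b). Lemma 1 then gives

$$
\mathcal D(\hat f)\le\max_{\mathcal H}\mathcal R_{lin}(\hat f,h)+\frac{\delta(\hat f)+\Delta}{2C_{\rm cal}}.
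$$

Since $\mathcal D(f^*)\ge0$, these inequalities and calibration imply

$$
\delta(\hat f)\le\tfrac12\delta(\hat f)+C(V+\Delta+n^{-1/2}).
$$

Hence

$$
\mathbb E\,\delta(\hat f)\le\widetilde O(n^{-\theta_1})+O(\Delta). \tag{7}
$$

**Prediction error.** Set $\xi=\mathbb E\,\mathbb E_{P_C}\|\hat f-f^*\|^r$. Jensen's inequality gives $\xi\le(\mathbb E\,\delta(\hat f))^{r/\kappa}$. The corresponding averages under $P_S$ and $P_T$ are $O(\xi)$, since both input laws are bounded by multiples of $P_C$.

Let $P$ and $P_m$ be the population and empirical source laws of $(f^*(X),Y)$. Put $q_g(u,y)=\ell(g(u),y)-\ell(g^*(u),y)$. The class $\mathcal M_g$ is convex, and $\ell$ is Lipschitz and strongly convex on $[-B_g,B_g]$. Optimality of $g^*$ therefore gives

$$
Pq_g^2\le P(g-g^*)^2\lesssim Pq_g\qquad(g\in\mathcal M_g). \tag{8}
$$

Choose $\bar g\in\mathcal M_g$ within $1/m$ of $\hat g$, and let $g'=g^*$. In the well-specified case, choose $\bar g\in\mathcal N$ and let $g'$ be the net point nearest to $g^*$. All members of $\mathcal M_g$ have $[g]_r\lesssim1$. Minimality of $\hat g$ thus implies

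$$
P_mq_{\bar g}\le P_mq_{g'}+\frac Cm\sum_{j=1}^m\|\hat f(X_j)-f^*(X_j)\|^r+\frac Cm. \tag{9}
$$

Put $t_0=m^{-2\beta_g/(2\beta_g+d)}$. Either $q_{g'}=0$, or the model is well specified and $Pq_{g'},Pq_{g'}^2\lesssim t_0$ by Taylor's formula. In both cases $\mathbb E(P_mq_{g'})_+\lesssim t_0+\sqrt{t_0/m}\lesssim t_0$. Thus (9) gives $\mathbb E(P_mq_{\bar g})_+\lesssim\xi+t_0$.

If $d\ge2\beta_g$, Lemma 8 gives $\mathbb E\,Pq_{\bar g}\le C\xi+\widetilde O(m^{-\beta_g/d})$.

For the faster rate, consider $\{q_g:g\in\mathcal M_g\}$ when $d<2\beta_g$, or $\{q_g:g\in\mathcal N\}$ in the well-specified case. In either case the entropy integral in Lemma 9 satisfies, for $t\ge t_0$,

$$
J(t)\lesssim\sqrt t\;t_0^{-d/(4\beta_g)}=\sqrt{mtt_0}.
$$

Lemma 9 and (8) yield $\mathbb E\,Pq_{\bar g}\lesssim\xi+t_0$.

Finally, replacing $\bar g\circ f^*$ by $\hat g\circ\hat f$ costs $O(\xi+1/m)$ in either domain. For every $g\in\mathcal M_g$, the source and target risks of $g\circ f^*$ differ by $O(\Delta)$. Substituting (6) or (7) proves the theorem. ∎

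## D Proof of Theorem 3

We hide one bit in the population minimizer and let it determine the target labels.

If $\mathbb EY=s$, then $\mathbb E\,\ell(a,Y)=\log2-sa/2+\log\cosh(a/2)$. The largest improvement over $\log2$ is

$$
\mathrm{kl}(s):=\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+s}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\in[s^2/2,\ s^2]. \tag{10}
$$

For $|s|<1$ it is attained when $\tanh(a/2)=s$. Also, (5) with $\alpha=1/2$ gives

$$
\mathcal D(f)\ge\tfrac14(\mathbb E_S-\mathbb E_T)\,h\circ f-\tfrac18\|h\|_\infty^2\qquad(h\in\mathcal M_h). \tag{11}
$$

### D.1 Reduction to one bit

Fix a small constant $c_0>0$. Each domain has a *core* of mass $1-\pi$, where $\pi\le1/2$. Core labels are fair coins, and core features lie in $[0,2c_0]^d$.

The remaining mass is split equally between two source atoms $x^S_v$ or two target atoms $x^T_v$, where $v=\pm1$. These four fixed points have distinct $(d+1)$-th coordinates in $[3/4,1]$. Each candidate $f$ carries a bit $\sigma(f)\in\{\pm1\}$ and satisfies

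$$
f(x^S_v)=(4c_0+vA)\mathbf e,\qquad f(x^T_v)=(4c_0+v\sigma(f)A)\mathbf e,\qquad 0<A\le c_0.
$$

The feature law on these atoms is the same for all candidates and both domains. The atoms contribute at most $\pi(2A)^\kappa$ to $\delta(f)$.

With $\sigma=\sigma(f^*)$, give $x^S_v$ label mean $vs$ and give $x^T_v$ label mean $v\sigma s$. In Sections D.2 and D.3 the labeled source law is fixed, so the labeled sample carries no information.

**Lemma 5.** *Place a prior on such instances, and let $\bar\sigma$ be the posterior mean of $\sigma$.*

1. *Take $A=c_0$ and a suitable constant $s>0$. The instances are well specified. If $\mathbb E\bar\sigma^2\le1/4$, every learner has average target excess risk $\gtrsim\pi$.*
2. *Take $s=1$. Every learner has average target excess risk at least $\pi(cA^{\rho_g}-\mathbb E\bar\sigma^2)$.*

*Proof.* Some $g\in\mathcal M_g$ vanishes on the core features and equals $vG$ at $(4c_0+vA)\mathbf e$, where $G\asymp A^{\rho_g}$ and $G\le1$. Use two bumps of width $A$ if $\beta_g\le1$, and a linear function times a fixed cutoff otherwise. This comparator improves on $\log2$ by $\pi\{sG/2-\log\cosh(G/2)\}$.

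By (10), a learner's average improvement is at most $\pi s^2\mathbb E\bar\sigma^2$. For part 1, take $s=\tanh(G/2)$, so the comparator gains at least $\pi s^2/2$. For part 2, it gains at least $\pi G/4$. ∎

### D.2 The cost of the extractor

A greedy packing and Hoeffding's inequality give a code $\mathcal C\subset\{\pm1\}^M$ with pairwise Hamming distance at least $M/4$ and $|\mathcal C|\ge e^{M/8}$. For $M\le32n$, define

$$
\tau=\sqrt{M/(32n)},\qquad \nu_\omega(k,v)=\frac{1+\tau v\omega_k}{2M}\quad(k\le M,\ v=\pm1).
$$

**Lemma 6.** *Let $\omega$ be uniform on $\mathcal C$. There is a map $\sigma:\mathcal C\to\{\pm1\}$ such that, given $2n$ draws from $\nu_\omega$, the posterior mean of $\sigma(\omega)$ satisfies $\mathbb E\bar\sigma^2\le e^{-M/32}$.*

*Proof.* Choose the values of $\sigma$ as independent fair signs. The average of $\bar\sigma^2$ is then the sum of the squared posterior probabilities of the codewords. This is at most the largest posterior probability.

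Let $\Lambda_\omega$ be the likelihood ratio against uniform draws, whose expectation is $\mathbb E_0$. The largest posterior probability has mean

$$
\frac{\mathbb E_0\max_\omega\Lambda_\omega}{|\mathcal C|}
\le\frac{(\sum_\omega\mathbb E_0\Lambda_\omega^2)^{1/2}}{|\mathcal C|}
=\frac{(1+\tau^2)^n}{|\mathcal C|^{1/2}}\le e^{-M/32}.
$$

Some fixed map therefore satisfies the bound. ∎

By Jensen's inequality, the bound persists for data generated from these draws and independent randomness.

Choose $2M$ sites $x_{k,v}$ in $\{x_{d+1}\le1/2\}$ with separation $\gtrsim M^{-1/p}$, and a fixed point $z$ with $z_{d+1}=5/8$. Let $\mathcal M_f=\{f_\omega:\omega\in\mathcal C\}$, where $f_\omega$ carries the bit $\sigma(\omega)$ and

$$
f_\omega(x_{k,v})=a\,\mathbf 1\{v=\omega_k\}\,\mathbf e,\qquad a=c_0M^{-\beta_f/p}.
$$

The value at $z$ is specified below. Disjoint nonnegative smooth bumps interpolate all these values with Hölder norm $O(c_0)$. Thus Assumption 4.1 holds for small $c_0$.

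**Items 1 and 5.** Both cores are the point $z$, and $f_\omega(z)=c_0\mathbf e$. In instance $\omega$, the positive view is $x_{k,v}$ with $(k,v)\sim\nu_\omega$, independently of the anchor.

The anchor's feature law is the same for all candidates and both domains, so $\mathcal D\equiv0$ on $\mathcal M_f$. Changing the positive feature from $0$ to $a\mathbf e$ lowers the contrastive loss by at least a constant times $a$. Under $f_{\omega'}$, that feature equals $a\mathbf e$ with probability $\frac12+\frac\tau{2M}\sum_k\omega_k\omega_k'$. Consequently,

$$
\Phi(f_{\omega'})-\Phi(f_\omega)\gtrsim a\tau=:\epsilon\qquad(\omega'\ne\omega).
$$

Thus $f^*=f_\omega$ and $\Delta=0$. The instance is calibrated whenever $\pi A^\kappa\lesssim\epsilon$.

For item 1, take $A=c_0$ and $\pi=\epsilon$. The choices $M=64$ and $M=32n$ give $\epsilon\asymp n^{-1/2}$ and $\epsilon\asymp n^{-\beta_f/p}$, respectively. Apply Lemmas 6 and 5(1).

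For item 5, take $\pi=1/2$ and $A=c_0\epsilon^{1/\kappa}$, with $M=\lceil32\log n\rceil$ or $M=32n$. Then $\mathbb E\bar\sigma^2\le1/n=o(A^{\rho_g})$. Apply Lemma 5(2).

**The first bound in item 2.** Take $M=32n$, so $\tau=1$. The source core is $z$, now with $f_\omega(z)=a\mathbf e$. The target core is uniform on the sites $x_{k,\omega_k}$. Every positive view is $x^S_1$.

The map $f_\omega$ aligns the domains. Any other candidate sends at least a quarter of the target core to $0$. Use $h(u)=-B_h(a-\|u\|)_+^{\beta_h}$ in (11), recalling that $\beta_h\le\kappa\le1$. For large $n$,

$$
\mathcal D(f_{\omega'})\ge B_ha^{\beta_h}/64\qquad(\omega'\ne\omega).
$$

The feature laws of any two candidates can be coupled within distance $a$, and all features have norm $O(c_0)$. Their contrastive risks therefore differ by $O(c_0a)$. For small $c_0$, it follows that $f^*=f_\omega$, with a gap $\gtrsim a^{\beta_h}$.

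Take $A=c_0$ and $\pi=a^{\beta_h}$. Then $\delta(f_{\omega'})\le a^\kappa+\pi\le2a^{\beta_h}$, so the instance is calibrated. Lemmas 6 and 5(1) give risk $\gtrsim n^{-\beta_h\beta_f/p}$.

### D.3 The cost of a rough discriminator

Consider laws of $(j,v)\in\{1,\dots,N\}\times\{\pm1\}$. Call the uniform law *balanced*. Call a law *polarized* if $j$ is uniform and $v=\omega_j$ for some sign vector $\omega$.

**Lemma 7.** *Fix $L$ and put $\varrho=L^2(2L)^L/N$. There are priors $\Pi_0,\Pi_1$ on these laws such that*

$$
\int Q^{\otimes L}\,d\Pi_0(Q)=\int Q^{\otimes L}\,d\Pi_1(Q).
$$

*A draw from $\Pi_0$ is balanced, and a draw from $\Pi_1$ is polarized, each with probability at least $1-\varrho$.*

*Proof.* Let $\Pi_0'$ be the point mass at the balanced law, and let $\Pi_1'$ be uniform on polarized laws. Their $L$-sample laws $P_0,P_1$ agree on tuples with distinct indices $j$. Hence $\|P_1-P_0\|_1\le L^2/N$.

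By polarization, the symmetrized point mass at $(y_1,\dots,y_L)$ equals

$$
\frac1{L!}\sum_{\emptyset\ne I\subset\{1,\dots,L\}}(-1)^{L-|I|}\,|I|^L\,Q_I^{\otimes L},
$$

where $Q_I$ is the empirical law of $(y_l)_{l\in I}$. Since $P_1-P_0$ is symmetric, it equals $\int Q^{\otimes L}d(\Xi_0-\Xi_1)$ for nonnegative measures $\Xi_0,\Xi_1$ of mass at most $\varrho$. Their masses agree because $P_1-P_0$ has total mass zero. Normalize $\Pi_0'+\Xi_0$ and $\Pi_1'+\Xi_1$. ∎

**Construction.** Write $\beta=\beta_h\le\kappa$, and let $K,N$ be $d$-th powers of integers. Divide $[0,c_0]^d$ into $K$ equal cubes, and each cube into $N$ equal cells. Denote the cell centres by $u_{k,j}$ and their spacing by $4b=c_0(KN)^{-1/d}$.

For $i,v\in\{\pm1\}$, use the sites $x_{k,i,j,v}=(u_{k,j}/c_0,\,y_{i,v},\,0,\dots,0)$, where the $y_{i,v}$ are four fixed distinct numbers in $[0,1/2]$. The class $\mathcal M_f$ has two members $f_\sigma$, carrying the bits $\sigma=\pm1$, with

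$$
f_\sigma(x_{k,i,j,v})=u_{k,j}+b\,\mathbf 1\{i=\sigma,\ v=1\}\,\mathbf e .
$$

On each of the eight relevant slices of $x_{d+1}$, the prescribed map is affine with coefficients $O(c_0)$. A smooth partition of unity in $x_{d+1}$ gives an extension satisfying Assumption 4.1.

The source core is uniform on all sites. In the target core, $(k,i)$ is uniform and $(j,v)\sim Q_{k,i}$. Every positive view is $x^S_1$. Take $A=c_0$ and $\pi=b^\beta$.

Draw $\sigma$ uniformly. Then draw $Q_{k,\sigma}\sim\Pi_0$ and $Q_{k,-\sigma}\sim\Pi_1$, all independently. Call $k$ *regular* if the first law is balanced and the second is polarized, and write $\omega_{k,j}$ for the signs of the second. Let $\Omega$ be the event that at most $4\varrho K$ indices are irregular. For fixed $L,N$, its probability tends to one as $K\to\infty$.

**Calibration on $\Omega$.** The map $f_\sigma$ aligns the domains in every regular cube. Each irregular cube has equal mass in both domains and diameter $O(N^{1/d}b)$. Since $\beta\le\kappa$, Lemma 1 gives

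$$
\Delta+\mathcal D(f_\sigma)\le C\varrho N^{\beta/d}b^\beta, \tag{12}
$$

where $\Delta$ is evaluated at $f_\sigma$.

Under $f_{-\sigma}$ and for regular $k$, the point $u_{k,j}+b\mathbf e$ has target mass minus source mass $(1-\pi)\omega_{k,j}/(4KN)$. The function

$$
h(u)=-\frac{B_h}2\sum_{k\text{ regular}}\sum_j\omega_{k,j}\,\big(b-\|u-u_{k,j}-b\mathbf e\|\big)_+^\beta
$$

belongs to $\mathcal M_h$ because its bumps are disjoint. If $\varrho\le1/8$ and $b$ is small, (11) gives $\mathcal D(f_{-\sigma})\ge B_hb^\beta/256$. As in Section D.2, the two contrastive risks differ by $O(c_0b)$.

First choose $c_0$ small. Given $L$, choose $N$ large enough that $\varrho N^{\beta/d}$ is small, which is possible when $\beta<d$. Then

$$
\Phi(f_{-\sigma})-\Phi(f_\sigma)\ge B_hb^\beta/512,\qquad \delta(f_{-\sigma})\le b^\kappa+\pi\le2b^\beta.
$$

Thus $f^*=f_\sigma$, and the calibration constant is independent of $L$ and $N$.

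**Item 3.** Take $K\asymp n^{1+2/L}$. The data contain at most $2n$ target-core draws, and their indices $(k,i)$ have a fixed law. If no index occurs more than $L$ times, Lemma 7 shows that the conditional data law is independent of $\sigma$. The remaining event has probability at most $2K(n/K)^{L+1}=O(1/n)$.

The data laws for $\sigma=\pm1$ therefore have total variation distance $o(1)$. This remains true after conditioning the prior on $\Omega$. Hence $\mathbb E\bar\sigma^2=o(1)$, and Lemma 5(1) gives risk at least $c_1b^\beta$, with $c_1$ independent of $L,N$.

Choose $L$ with $2\beta/(Ld)<\iota$. Enlarge $N$ so that (12) gives $C_0\Delta\le c_1b^\beta/2$. For large $n$, we have $c_1b^\beta/2\ge n^{-\beta/d-\iota}$, proving item 3.

**The second bound in item 2.** Take $K=1$ and $N\asymp n^2$ with $N\ge16n^2$. Use the priors $\Pi_0',\Pi_1'$ from the proof of Lemma 7. The only cube is regular, so $\Delta=\mathcal D(f_\sigma)=0$, and calibration follows as above without requiring $\beta<d$.

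The two data laws agree unless two target-core draws share an index $j$. This has probability at most $2n^2/N\le1/8$. Lemma 5(1) gives risk $\gtrsim b^\beta\asymp n^{-2\beta/d}$.

### D.4 The cost of labels

For item 4, let $\mathcal M_f=\{x\mapsto c_0x_{1:d}\}$. Make the domains uniform on copies of the same $M$-point grid in the slices $x_{d+1}=0$ and $x_{d+1}=1$. Give point $k$ the logit $a\omega_k$, where the $\omega_k$ are independent fair signs and $a=cM^{-\beta_g/d}$. Smooth bumps realize these logits in $\mathcal M_g$.

Put $s=\tanh(a/2)$. By (10), the mutual information between $\omega_k$ and the data is at most $ms^2/M$ and at least $\mathbb E\bar\omega_k^2/2$, where $\bar\omega_k$ is the posterior mean. Taking $M$ to be a large constant multiple of $m^{d/(2\beta_g+d)}$ gives $\mathbb E\bar\omega_k^2\le1/4$. By (10) again, the average excess risk is at least $s^2/4\asymp m^{-2\beta_g/(2\beta_g+d)}$. ∎

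## E Proof of Theorem 4

**Construction.** Let $z_0=0$ and $z_1=(1,\dots,1)$. In $[1/8,1/4]^p$, place $M$ sites $x_k$ and companions $x_k\pm b\mathbf e$, all separated by at least $b\asymp M^{-1/p}$. Put $a=B_fb^{\beta_f}$.

Let $\eta,\eta_1,\eta_2$ be small constants. The law $\mu$ gives mass $\eta_1$ to $z_1$ and the rest to $z_0$. Under $\nu_S$, draw $k$ uniformly and return $x_k$ with probability $\eta_2$, or $x_k+b\mathbf e$ otherwise. Define $\nu_T$ similarly using $x_k-b\mathbf e$. Domain $D$ has input law $(1-\eta)\mu+\eta\nu_D$.

The positive view of $z_1$ is $z_1$, that of $z_0$ is a draw from $\mu$, and that of a companion is $z_0$. The view of $x_k$ is $z_1$ with probability $w_k\in\{0\}\cup[1/2,1]$, and $z_0$ otherwise.

Define every coordinate of $f^*$ to be $1$ at $z_1$, $a$ at sites with $w_k>0$, and $0$ elsewhere on the support. All other support points are at distance at least $1$ from $z_1$. For large $M$, these values satisfy the Hölder constraint. McShane extension and clipping therefore give a member of $\mathcal M_f$. It aligns the domains, so $\mathcal D(f^*)=0\le\mathcal D(f)$.

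**Calibration.** It suffices to prove $\mathcal R_{cl}(f)-\mathcal R_{cl}(f^*)\gtrsim\delta(f)$. Regard $\mathcal R_{cl}$ as a function of the feature values on the finite support.

First reset $(f(z_0),f(z_1))$ to $(0,\mathbf 1)$, and put $H=\|f(z_0)\|_1+\|\mathbf 1-f(z_1)\|_1$. Consider the event that both the anchor and the negative come from $\mu$. Anchor $z_0$ has expected loss at least $\log2$ by Jensen's inequality, with equality after the reset. For anchor $z_1$ and negative $z_0$,

$$
f(z_1)^\top(f(z_0)-f(z_1))+d\ge H/2,
$$

because $xy+1-y^2\ge\max\{x,1-y\}$ on $[0,1]^2$. The reset thus lowers the contribution of this event by at least $c\eta_1H$. It changes the rest by at most $C\eta H$. If $\eta$ is sufficiently small relative to $\eta_1$, the net decrease is at least $c\eta_1H/2$.

Now keep these two values fixed. At another support point $x$, the derivative of $\mathcal R_{cl}$ in $f_i(x)$, divided by $P_C(x)$, is

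$$
\mathbb E\big[\varphi'\cdot(f_i(X^-)-f_i(X^+))\mid X=x\big]+\mathbb E\big[\varphi'\cdot f_i(X)\mid X^-=x\big].
$$

Here $\varphi'$ is evaluated at the contrastive score and lies in $[s_0,1]$, where $s_0=\varphi'(-d)$. Also $\mathbb E_{P_C}f_i\in[\eta_1/2,2\eta_1]$.

Take $\eta_1=s_0/16$. The displayed derivative lies in $[-1,-s_0/4]$ at sites with $w_k>0$, and is at least $s_0\eta_1$ at the other sites and companions. Integrate along the segment from $f^*$ to the reset values of $f$. Every deviation increases the risk proportionally to its size and mass, except an overshoot $f_i(x_k)>a$ with $w_k>0$. The Hölder constraint gives

$$
(f_i(x_k)-a)_+\le f_i(x_k\pm b\mathbf e).
$$

For small $\eta_2$, half the increase at the companions covers twice the mass-weighted overshoots. Thus $f^*$ minimizes $\Phi$, and the instance is calibrated with a constant independent of $M$ and $(w_k)$.

**Labels and risk.** Draw the $w_k$ independently and uniformly from a set consisting of $0$ and $L+1$ distinct points of $[1/2,1]$. Rescaled divided-difference weights give a function $s$ on this set with

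$$
|s|\le1,\qquad s(0)<0,\qquad \mathbb E[s(w)w^l]=0\quad(0\le l\le L).
$$

In particular, $c_L:=\mathbb E[s(w)\mathbf 1\{w>0\}]>0$. Give $x_k$ label mean $s(w_k)$ and use fair labels elsewhere. Then $\Delta=0$.

The comparator $g(u)=cu_1(1-u_1)$ belongs to $\mathcal M_g$ for small $c$. For large $M$, its average improvement over $\log2$ is $\gtrsim c_La$.

Suppose $x_k$ has no labeled observation and occurs at most $L$ times as an anchor. The likelihood of $w_k$ is then a polynomial of degree at most $L$, so the posterior mean of $s(w_k)$ is zero. By (10), any learner's average improvement is therefore at most $m/M+(n/M)^{L+1}$.

Take $M\asymp n^{1+\iota}$ and $L$ large. Since $m\le n^{1-\beta_f/p}$, both terms are $o(a)$. The average excess risk in either domain is at least a constant times $n^{-(1+\iota)\beta_f/p}$. Since $\beta_f/p<1$, this exceeds $n^{-\beta_f/p-\iota}$ for large $n$. ∎

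## F Auxiliary Results

Write $H(t)$ for the logarithm of a class's covering number in supremum norm.

**Lemma 8** (Hölder entropy and Dudley's bound; see van der Vaart and Wellner, 1996, Theorem 2.7.1 and Chapter 2.2). *A Hölder ball of smoothness $\beta$ on $[0,1]^k$ has $H(t)\lesssim t^{-k/\beta}$. A uniformly bounded class with $H(t)\lesssim t^{-\gamma}$ satisfies*

$$
\mathbb E\sup_q|(P_n-P)q|\lesssim n^{-1/\max\{2,\gamma\}},
$$

*with an extra factor $\log n$ when $\gamma=2$.*

**Lemma 9** (Localization). *Let a uniformly bounded class satisfy $Pq^2\lesssim Pq$, and put $J(t)=\int_0^{\sqrt t}\sqrt{1+H(u)}\,du$. Suppose $J(t)\lesssim\sqrt{mtt_0}$ for all $t\ge t_0\ge1/m$. Then*

$$
\mathbb E\sup_q\{Pq-2(P_mq)_+\}\lesssim t_0.
$$

*Proof.* Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the Rademacher complexity of $\{q:Pq^2\le t\}$ by a constant times $J(t)/\sqrt m+J(t)^2/(tm)$. For $t\ge t_0$, this is $O(\sqrt{tt_0})$. Theorem 3.3 of Bartlett et al. (2005) then bounds the displayed supremum by $C(t_0+x/m)$ with probability at least $1-e^{-x}$. Integrate over $x$. ∎

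**Lemma 10.** *The classes in (a)–(c) exist, provided that $\kappa\le1$ and $\kappa<\beta_h$ for the linear estimator.*

*Proof.* Continuous piecewise linear functions are ReLU networks (Arora et al., 2018). For each closeness requirement, take a fine finite net of the ideal class and interpolate its members on a fine triangulation. Interpolation preserves the range $[0,1]^d$.

For the linear estimator, put $\beta=\min\{\beta_h,2\}$. Let $I_bh$ interpolate $h\in\mathcal M_h$ on the standard triangulation of a grid of mesh $b$, and set $q=h-I_bh$. If $\beta>1$, Taylor's formula gives $\|\nabla q\|\lesssim b^{\beta-1}$ on each simplex. If $\beta\le1$, we have $\|\nabla I_bh\|\lesssim b^{\beta-1}$. Since $q$ vanishes at the vertices, both cases give

$$
|q(u)-q(u')|\lesssim b^\beta\min\{1,(\|u-u'\|/b)^{\rho_h}\}\le b^{\beta-\kappa}\|u-u'\|^\kappa.
$$

Fix $b$ so that $[q]_\kappa\le1/(4C_{\rm cal})$. The interpolants form a bounded subset of a finite-dimensional space. Let $\mathcal H$ be a finite $1/(4C_{\rm cal})$-net of that set in $[\cdot]_\kappa$. ∎
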